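\documentclass[preprint]{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathbb P}

\begin{document}
\begin{frontmatter}
\title{The Sample Complexity of Zap Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We prove an all-time concentration bound for tabular Zap Q-learning, with no assumption on action gaps. It gives a sample complexity of order $H^6/(\mu\varepsilon^2)$, where $H$ is the effective horizon, $\mu$ the least sampling frequency and $\varepsilon$ the accuracy. The exponent $6$ is sharp if the sampling rule may be revised occasionally. Even independent uniform sampling requires exponent at least $5$, so in the worst case Zap Q-learning is slower than ordinary Q-learning.
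\end{abstract}
\end{frontmatter}

\section{Introduction}

Zap Q-learning, due to Devraj and Meyn \cite{DM}, multiplies the Q-learning update by the inverse of a running estimate of its Jacobian. Like the least squares methods for policy evaluation, it spends more computation per step in order to use fewer samples, and it is designed to have the least possible asymptotic covariance. Chandak, Borkar and Dolhare \cite{CBD} proved a concentration bound for LSPE($\lambda$) that holds from some time on, and proposed Zap Q-learning as the next algorithm to treat. We prove such a bound and determine its worst-case dependence on the horizon $H=1/(1-\alpha)$, where $\alpha$ is the discount factor.

For ordinary Q-learning there is an extensive finite time theory, see \cite{Wain,QW,CBDo,Singh} and the survey \cite{Survey}. With suitable stepsizes its sample complexity scales as $H^4/\varepsilon^2$, and this is tight \cite{Li}. The minimax rate is $H^3/\varepsilon^2$ \cite{Azar}. The results on Zap Q-learning in \cite{DM,Stop,NL,Meyn} are asymptotic, and we know of no earlier sample complexity bound for it. The difficulty is that the Jacobian is discontinuous. When actions are tied or nearly tied, the matrix gain does not settle down, so one cannot compare the algorithm with a fixed linear recursion as in \cite{CBD}. We show that near ties have a real cost: the worst-case exponent of $H$ is $6$, and it is at least $5$ for a fixed sampling distribution. On each fixed problem, however, the error eventually has the minimax order.

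Several earlier ideas enter the proofs. The matrix estimate was identified as an approximate subgradient in \cite{NL}; we need a quantitative version, accurate below the scale of the noise. It shows that the algorithm behaves like the optimistic policy iteration of \cite{Tsi}. Our telescoping argument is related to the analysis of natural policy gradient in \cite{AKLM}, although here the policies need not improve monotonically. The total variance bound and the noisy states in our examples follow \cite{Azar}.

Section \ref{sec:main} describes the algorithm and states the results. Section \ref{sec:proof} proves the concentration bound from three lemmas, which are collected in subsection \ref{sec:lemmata}. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:conv} treats a fixed problem in the limit, and Section \ref{sec:conc} concludes. Appendix A contains standard facts and Appendix B proves the three lemmas.

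\section{Background and Main Results}\label{sec:main}

Consider a finite Markov decision process (MDP) with $d$ state-action pairs $z=(x,a)$, rewards $r(z)\in[0,1]$, transition matrix $P=[[p(x'|z)]]$ and discount factor $\alpha\in[1/2,1)$. For a vector $F$ indexed by pairs, put $\overline F(x)=\max_aF(x,a)$. Inequalities between vectors are componentwise, $\|\cdot\|$ is the maximum norm or the induced matrix norm, and $\one_z$ is a unit vector. The optimal Q-function and value function satisfy
\[
Q^*=r+\alpha PV^*,\qquad V^*=\overline{Q^*}.
\]
Let $\varsigma(z)$ be the standard deviation of $\alpha V^*(Y)$ for $Y\sim p(\cdot|z)$. Define $\Psi$ and the noise level $\sigma$ by
\[
\Psi=\varsigma+\alpha P\overline\Psi,\qquad \sigma=\max\{1,\|\Psi\|\}.
\]
Lemma \ref{lem:psi} in Appendix A shows that $\sigma\le H^{3/2}$.

At step $n\ge1$ we observe a pair $Z_n$ and a next state $Y_n$. For a filtration $\{\F_n\}$, the pair $Z_n$ is $\F_{n-1}$-measurable, and $Y_n$ is $\F_n$-measurable with law $p(\cdot|Z_n)$ given $\F_{n-1}$. We assume the following for some $\mu>0$ and $\tau\ge1$.

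\medskip\noindent\textbf{(E)} We have $\PP(Z_{n+1}=\cdot\,|\F_{n-1})=\Pi_n(Z_n,\cdot)$, where $\Pi_n$ is an $\F_{n-1}$-measurable irreducible stochastic matrix. Its stationary law $q_n$ satisfies $q_n\ge\mu$, and its mean hitting times are at most $\tau$. The sequence $\{\Pi_n\}$ changes at most $\tau$ times in each interval $[k,2k]$.

\medskip
This covers independent sampling from a simulator. It also covers a single trajectory, under a behavior policy that is either fixed or revised occasionally using past data. Note that $d\le1/\mu$.

Fix $\rho\in(1/2,1)$, and let $\gamma_n=(n+1)^{-\rho}$ and $G_0=I$. Let $Z_n'=(Y_n,a)$, where $a$ maximizes $Q_{n-1}(Y_n,\cdot)$, with any $\F_n$-measurable tie breaking. Zap Q-learning is the recursion
\begin{align}
G_n&=(1-\gamma_n)G_{n-1}+\gamma_n\one_{Z_n}(\one_{Z_n}-\alpha\one_{Z_n'})^T,\label{eq:G}\\
Q_n&=Q_{n-1}+\frac1nG_n^{-1}\one_{Z_n}\big(r(Z_n)+\alpha Q_{n-1}(Z_n')-Q_{n-1}(Z_n)\big).\label{eq:Q}
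\end{align}
We shall see that $G_n$ is always invertible.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C_0$ and a constant $C_1=C_1(\rho)$ with the following property. Assume (E), let $0<\delta\le1/2$, and let $n_0\ge(H\tau\mu^{-1}\log(e/\delta))^{C_1}$. For each $n\ge n_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|Q_n-Q^*\|\le C_0\left[H^{3/2}\sigma\sqrt{\frac{L}{\mu n}}+H\Big(\frac{n_0}{n}\Big)^{3/4}\|Q_{n_0}-Q^*\|\right],
\end{equation}
where $L=\log(2dH/\delta)$. If instead $L=\log(dH(2+\log_2n)/\delta)$, then with probability at least $1-\delta$ the bound holds for all $n\ge n_0$ simultaneously.
\end{theorem}

The proof uses \eqref{eq:Q} only for $n>n_0$. It therefore applies also to the \emph{clipped} algorithm, in which $Q_{n_0}$ is projected onto $[0,H]^d$ once, at the least admissible $n_0$.

\begin{theorem}\label{thm:lower}
Fix $\rho$ and $\eta>0$, and let $Q_0=0$. There is a constant $C$ such that the following hold for all sufficiently large $H$, and then for all sufficiently large $n$.
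\begin{enumerate}[(a)]
\item There is an MDP with $d\le H^C$ for which, under independent uniform sampling ($\mu=1/d$),
\[
\PP\Big(\|Q_n-Q^*\|\ge\frac{H^{5/2}}{100\sqrt{\mu n}}\Big)\ge0.9 .
\]
\item There are an MDP and a sampling rule satisfying (E), with $d,\tau,1/\mu\le H^C$, for which
\[
\PP\Big(\|Q_n-Q^*\|\ge\frac{H^{3-\eta}}{\sqrt{\mu n}}\Big)\ge0.9 .
\]
\end{enumerate}
Both statements also hold for the clipped algorithm (with $\delta=1/100$), and in that case $n\ge H^C$ suffices.
\end{theorem}

Some comments on these results follow.
\begin{enumerate}
\item Since $\sigma\le H^{3/2}$, the clipped algorithm has error at most $\varepsilon$ with probability $1-\delta$ once
\[
n\ge\max\Big\{n_0^3,\ \frac{CH^6\log(2dH/\delta)}{\mu\varepsilon^2}\Big\}.
\]
The parameter $\tau$ enters only through $n_0$, which we have not optimized. Without clipping, the same holds for all small enough $\varepsilon$, but we do not claim a polynomial bound on $\|Q_{n_0}\|$.
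\item By Theorem \ref{thm:lower}(b), the exponent $6$ cannot be lowered under (E). That example uses the freedom to revise the sampling rule. For a time-homogeneous rule, our results place the exponent between $5$ and $6$. In either case it exceeds the exponent $4$ of ordinary Q-learning.
\item The rewards in Theorem \ref{thm:lower} depend on $n$, with action gaps of order $n^{-1/2}$. The asymptotic covariance of a fixed problem does not detect this regime.
\end{enumerate}

\section{Proof of the Concentration Bound}\label{sec:proof}

We give the proof first. The lemmas it uses are stated afterwards, in the notation introduced here. In this section $C$ denotes absolute constants that do not depend on $C_0$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Notation.} By \eqref{eq:G}, $G_n=\mathrm{diag}(D_n)(I-\alpha K_n)$, where $D_0\equiv H$, $K_0=I$, and
\[
D_n=(1-\gamma_n)D_{n-1}+\gamma_n\one_{Z_n},\qquad
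K_n=K_{n-1}+\kappa_n\one_{Z_n}\big(\one_{Z_n'}^T-K_{n-1}(Z_n,\cdot)\big),
\]
with $\kappa_n=\gamma_n/D_n(Z_n)\in(0,1)$. Thus $K_n$ is a stochastic matrix and $G_n$ is invertible. The matrix $N_n=(I-\alpha K_n)^{-1}$ has row sums $H$, and $N_n\ge I$ entrywise. Let $P_n(z,x)=\sum_aK_n(z,(x,a))$.

Let $g(x,a)=V^*(x)-Q^*(x,a)\ge0$ be the action gap, and put
\[
e_n=Q_n-Q^*,\quad X_n=ne_n,\quad u_n=e_n-g,\quad v_n=\overline{u_n},\quad f_n=\alpha Pv_n-e_n,\quad \Delta_n=\alpha N_nK_ng .
\]
Here $f_n$ is the Bellman residual of $Q_n$, and $\Delta_n\ge0$ is the loss of the `policy' stored in the matrix gain. Note that $\|v_n\|\le\|e_n\|$. Set
\[
\theta=\min\{\tfrac16,\ \rho-\tfrac12,\ \tfrac{1-\rho}2\},\qquad c=\theta/4,\qquad w_n=\lceil4n^\rho\log n\rceil,\qquad n_1=n_0+w_{2n_0}\le 2n_0.
\]
With $\xi_k=\alpha(V^*(Y_k)-PV^*(Z_k))$, define for $n\ge n_1$
\[
W_n=\sum_{k=n_1+1}^n\frac{\one_{Z_k}\xi_k}{q_k(Z_k)},\qquad
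M_n=\sum_{k=n_1+1}^n\frac{N_{k-1}\one_{Z_k}\xi_k}{q_k(Z_k)},\qquad R_n=nf_n+W_n .
\]
Both $W$ and $M$ are martingales. The definition of $R$ can be written as the Bellman equation
\begin{equation}\label{eq:bell}
X_n=W_n-R_n+\alpha P\,\overline{(X_n-ng)} .
\end{equation}
The task is to bound $R$. It measures how far the stored policy has fallen behind the greedy one, accumulated over time.

Fix $n_*\ge n_0$. Let $b_n$ be the right side of \eqref{eq:main} with $L$ replaced by
\[
L_n=\log\Big(\frac{dH}{\delta}\big(2+\min\{\log_2n,\ |\log_2(n/n_*)|\}\big)\Big),
\]
and let $T$ be the first $n\ge n_0$ with $\|e_n\|>b_n$. Both assertions follow once we show that $\PP(T<\infty)\le\delta$. We have $L_k\le(1+\frac12|\log_2(k/n)|)L_n$. Taking $C_0\ge6$, we get
\begin{equation}\label{eq:b}
b_n\ge n^{-1/2},\qquad b_k\le3b_n\quad\text{if }1/4\le k/n\le4 .
\end{equation}
Put $E_t=t^{1-c}b_t$. We work on the event $\Omega$ of Lemma \ref{lem:approx}. Part (b) of that lemma and \eqref{eq:b} give $T>n_1$.

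\emph{The basic inequality.} Let $n_1\le s\le t\le T$. By Lemma \ref{lem:approx}(c),
\begin{gather}
\|R_t-W_t+(I-\alpha K_t)X_t+\alpha tK_tg\|\le E_t,\label{eq:att}\\
R_s-W_s+(I-\alpha K_t)X_s+\alpha sK_tg\ge-E_t .\nonumber
\end{gather}
Subtracting and multiplying by $N_t$ gives
\[
N_t(R_t-R_s)\le N_t(W_t-W_s)-(X_t-X_s)-(t-s)\Delta_t+2HE_t .
\]
By Lemma \ref{lem:approx}(e), $R_t-R_s\ge-E_t$. Since $N_t\ge I$, the left side is at least $R_t-R_s-(H-1)E_t$. Substituting Lemma \ref{lem:approx}(d) for $X_t-X_s$, we obtain
\begin{equation}\label{eq:key}
R_t-R_s\le\sum_{k=s}^{t-1}(\Delta_k-\Delta_t)+N_t(W_t-W_s)-(M_t-M_s)+3HE_t .
\end{equation}
So, apart from noise, $R$ can grow only while the loss $\Delta$ decreases. Lemma \ref{lem:tele} converts this into a bound on $R$.

\emph{The noise.} For $i\ge1$ let $n_i=2^{i-1}n_1$, call $[n_i,n_{i+1}]$ the $i$th epoch, and put
\[
h_i=\Big\lfloor\frac{n_i}{100H}\Big\rfloor,\qquad \omega_i=\sigma\sqrt{n_iL_{n_i}/\mu},\qquad \mathcal E_i=n_0^{-c}n_ib_{n_i}.
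\]
In this epoch $t^{1/2-c}\le E_t\le C\mathcal E_i$. Cut the epoch into at most $CH$ blocks of length $h_i$, the last possibly shorter. Apply Lemma \ref{lem:noise} to every coordinate, on the whole epoch and on each block, with $n=n_{i+1}$, $\mu'=\mu$ and $\iota=CL_{n_i}$. By the choice of $L_n$, the failure probabilities sum over all epochs to at most $\delta/2$.

Outside these failures, summing over the epochs up to the $i$th gives $|W_t|\le C\omega_i(\varsigma/\sigma+1/H)$ in the $i$th epoch. Then \eqref{eq:bell} and Lemma \ref{lem:psi}(b) give
\begin{equation}\label{eq:XR}
\|X_t\|\le H\|R_t\|+C\omega_i .
\end{equation}
Multiply \eqref{eq:att} by $N_t$ and use $N_t\varsigma\le2\sigma$. For $t\le T$ this gives
\begin{equation}\label{eq:DR}
t\|\Delta_t\|\le2H\|R_t\|+C\omega_i+CH\mathcal E_i .
\end{equation}
If $s,t$ lie in the epoch and $0\le t-s\le h_i$, the last three terms of \eqref{eq:key} total at most $\nu_i=C(\omega_i/\sqrt H+H\mathcal E_i)$.

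\emph{The recursion.} Let $\varrho_i$ be the maximum of $\|R_t\|$ over $n_1\le t\le\min\{n_{i+1},T\}$. By Lemma \ref{lem:approx}(b), $\varrho_0\le2n_1\|e_{n_1}\|\le C(n_0\|e_{n_0}\|+\mathcal E_1)$. We bound $R_t-R_{n_i}$ from above by Lemma \ref{lem:tele}, using $h_i$, $\nu_i$ and \eqref{eq:DR}, and from below by Lemma \ref{lem:approx}(e). The result is
\[
\varrho_i\le\varrho_{i-1}+0.06\,\varrho_i+C\big(\sqrt H\omega_i+H^2\mathcal E_i\big).
\]
Now $1/0.94<2^{1/8}$, whereas $\omega_j/\omega_i$ and $\mathcal E_j/\mathcal E_i$ are at most $C2^{-(i-j)/4}$ for $j\le i$. Hence
\[
\varrho_i\le C\big(2^{i/8}n_0\|e_{n_0}\|+\sqrt H\omega_i+H^2\mathcal E_i\big).
\]
If $T$ were in the $i$th epoch, \eqref{eq:XR} would give $\|e_T\|\le C(C_0^{-1}+H^3n_0^{-c})b_T$. For large $C_0$ and $C_1$ this is less than $b_T$, a contradiction.
\end{proof}

\subsection{Lemmata}\label{sec:lemmata}

The first lemma holds however often the greedy policy changes.

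\begin{lemma}\label{lem:approx}
There is an event $\Omega$ of probability at least $1-\delta/2$ on which the following hold. In (c)--(e), $s$ and $t$ are any integers with $n_1\le s\le t\le T$.
\begin{enumerate}[(a)]
\item For $k\ge n_0$ we have $\|P_k-P\|\le k^{-c}$ and $N_k\varsigma\le2\sigma$. Apart from a mass of at most $1/k$, row $z$ of $K_k$ is a mixture of point masses at those $Z_j'$ with $Z_j=z$ and $k-w_k<j\le k$.
\item $\|e_k-e_{n_0}\|\le n_0^{-c}b_{n_0}$ for $n_0\le k\le\min\{n_1,T\}$.
\item $t\|K_tu_t-Pv_t\|\le E_t$ and $s(K_tu_s-Pv_s)\le E_t$.
\item $\|X_t-X_s+\sum_{k=s}^{t-1}\Delta_k-(M_t-M_s)\|\le E_t$.
\item $R_t-R_s\ge-E_t$. If every state $x$ with $p(x|z)>0$ has only one action, then $|R_t(z)-R_s(z)|\le E_t$.
\end{enumerate}
\end{lemma}

Call $z'$ \emph{accessible} from $z$ if $z'=z$ or if $z'$ can be reached from $z$ under some policy. Put $\Lambda_n=H\tau\mu^{-1}\log(n/\delta)$.

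\begin{lemma}\label{lem:noise}
Let $s_0\le s_1$ be stopping times in $[n_1,n]$ with $s_1-s_0\le h$, where $h$ is $\F_{s_0}$-measurable. Fix $z$, $\mu'\ge\mu$ and $1\le\iota\le\Lambda_n^2$. Suppose that $q_k(z')\ge\mu'$ whenever $s_0<k\le s_1$ and $z'$ is accessible from $z$. Then on $\Omega$, outside an event of probability $4e^{-\iota}$, for all $t\in[s_0,s_1]$,
\[
|M_t(z)-M_{s_0}(z)|\le3\sigma\sqrt{\frac{h\iota}{\mu'}}+n^{1/2-c},\qquad
|W_t(z)-W_{s_0}(z)|\le2\varsigma(z)\sqrt{\frac{h\iota}{\mu'}}+\frac{n^{1/2-c}}H .
\]
\end{lemma}

\begin{lemma}\label{lem:tele}
Let $R_t$ and $\Delta_t\in[0,\Delta_{\max}]$ be real sequences on the integer interval $[s_0,s_1]$. Let $h\ge1$ be an integer and $\nu\ge0$. If $R_t-R_s\le\sum_{k=s}^{t-1}(\Delta_k-\Delta_t)+\nu$ whenever $0\le t-s\le h$, then
\[
R_{s_1}-R_{s_0}\le3h\Delta_{\max}+\Big(2+\frac{s_1-s_0}h\Big)\nu .
\]
\end{lemma}

\section{Proof of the Lower Bounds}\label{sec:lower}

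By Lemma \ref{lem:approx}(d), the estimates have no upward bias to leading order. The maximum of several noisy estimates does have one. An optimal action whose advantage is spread over $H$ steps can therefore be passed over until the noise is $H$ times smaller than that advantage. This gives part (a). For part (b), we arrange for many groups of noisy actions to lead in turn, each adding to $R$.

\subsection{The MDP}

Let $V_0=1/(1-\alpha^2)$, $r_0=(1-\alpha)V_0$ and $m=\lceil H^{201}\rceil$. There are two absorbing states: $\dagger$ with reward $0$, and $y_{-1}$ with reward $r_0$. A \emph{source} is a state with one action and reward $1$, which stays put with probability $\alpha$ and otherwise moves to $\dagger$.

There are levels $\ell=0,\dots,\bar\ell$, where $\bar\ell$ does not depend on $H$. Level $\ell$ has states $y_\ell$ and $x_\ell$. The state $y_\ell$ has one action, which has reward $r_0$ and leads to $x_\ell$. The actions at $x_\ell$ are as follows.
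\begin{itemize}
\item \emph{Wait} has reward $r_0$. It leads to $y_\ell$ with probability $\alpha$, and otherwise to $y_{\ell-1}$.
\item The \emph{exits} $(j,i)$ form groups $j$, with $1\le i\le m$. Exit $(j,i)$ has reward $r_0-\bar g\,g_{\ell j}$. It leads to a source of its own with probability $1/2$, to $y_{\ell-1}$ with probability $p_{\ell j}$, and otherwise to $y_{-1}$.
\end{itemize}
Put $\beta_\ell=300^{-\ell}$. Level $0$ has one group, with $g_{00}=1$ and $p_{00}=0$. For $\ell\ge1$ we shall choose an even integer $J_\ell\le H$. The groups are $J_\ell/2<j\le J_\ell$, with
\[
g_{\ell j}=\beta_\ell(2-j/J_\ell),\qquad \alpha p_{\ell j}=(j/J_\ell)^2/100 .
\]
For large $H$ we have $d\le H^{203}$. Every state other than $\dagger$ has value $V_0$. Waiting is optimal, and exit $(j,i)$ has gap $\bar g\,g_{\ell j}$. The vector $\varsigma$ vanishes except at the sources, and
\[
\sigma=V_0\,\varsigma(\text{source})=\alpha^{3/2}H^{3/2}/(1+\alpha)^2\ge H^{3/2}/5 .
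\]
For a number $\bar t\le H^3$ specified below, take $\bar g=\sigma\sqrt{\bar t/(\mu n)}$. The rewards then lie in $[0,1]$ for large $n$.

Given $\F_{k-1}$, the pair $Z_{k+1}$ is drawn from $q_k$, independently of $Y_k$. A source is \emph{on} if it has probability $\mu$ under $q_k$, and the other pairs share the remaining probability equally. In part (a), $\mu=1/d$ and all sources are always on. In part (b), $\mu=H^{-80}/d$, so a source that is \emph{off} is sampled much more often and is much less noisy.

\subsection{Common estimates}

From now on we measure time in units of $n/\bar t$ steps, $g$ and $\Delta$ in units of $\bar g$, and $X,R,W,M$ in units of $\bar gn/\bar t$. The final time is then $\bar t$, sums over steps become integrals, and $\sigma\sqrt{h/\mu}$ becomes $\sqrt h$. We identify a state having one action with its pair.

We work on the event $\Omega\cap\{T=\infty\}$ of Section \ref{sec:proof}, with $\delta=1/100$, $\tau=1/\mu$ and the least admissible $n_0$. The symbol $o(1)$ refers to $n\to\infty$ with $H$ fixed, uniformly over times in $[n_1,\bar t]$. It covers $n_1$, $X_{n_1}$, $R_{n_1}$, $w_n$, the errors in Lemmas \ref{lem:approx} and \ref{lem:noise}, and the rounding of times to whole steps. Every such term below is at most $H^Cn^{-c/2}(1+\|e_{n_0}\|)$. With clipping, $\|e_{n_0}\|\le H$, which gives the polynomial threshold in Theorem \ref{thm:lower}. Without clipping, $\|e_{n_0}\|$ has a deterministic bound independent of $n$, since $\|G_k^{-1}\one_{Z_k}\|\le H/\gamma_k$.

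Write $X^\ell=X(y_\ell)$, $R^\ell=R(y_\ell)$ and $M^\ell=M(y_\ell)$. By Lemma \ref{lem:approx}(e), each $R^\ell$ with $\ell\ge0$ is nonnegative and nondecreasing up to $o(1)$, and all other coordinates of $R$ are $o(1)$. The greedy action at $x_\ell$ maximizes the \emph{score} $S_t=X_t-tg$. Let $\overline S_t$ be the largest score at $x_\ell$, and let $B^{ji}$ be $\alpha V_0/2$ times the coordinate of $W$ at the source of exit $(j,i)$. Equation \eqref{eq:bell} gives $X^{-1}_t=o(1)$ and
\begin{align}
S_t(j,i)&=-g_{\ell j}t+\alpha p_{\ell j}X_t^{\ell-1}+B_t^{ji}+o(1),\label{eq:exit}\\
X_t^\ell&=\alpha\overline S_t-R_t^\ell .\label{eq:relay}
\end{align}
It also gives $S_t(\text{wait})=\alpha^2X_t^\ell+\alpha(1-\alpha)X^{\ell-1}_t+o(1)$. By \eqref{eq:relay}, this is
\begin{equation}\label{eq:wait}
S_t(\text{wait})-\overline S_t=(1-\alpha^3)(\Gamma_t-\overline S_t)+o(1),\qquad
\Gamma_t=\frac{\alpha X_t^{\ell-1}-\alpha^2HR_t^\ell}{1+\alpha+\alpha^2}.
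\end{equation}
Thus $\overline S_t\ge\Gamma_t-o(1)$ always, and $\overline S_t=\Gamma_t+o(1)$ whenever waiting is greedy.

Next, $\|\Delta_k\|\le3$. To see this, let $F=\alpha P\overline{(g+F)}$. Each level is exited at most once, so $0\le F\le2$ and $g+F\le3$. Hence $\alpha K_k(g+F)\le F+3\|P_k-P\|$, which gives $\Delta_k\le F+3H\|P_k-P\|\le3$.

We use Lemma \ref{lem:noise} polynomially many times in $H$ with $\iota=C\log H$, choosing $C$ so that the failure probabilities total at most $1/100$. Inequality \eqref{eq:key} and Lemma \ref{lem:tele}, applied with $h=t^{2/3}$ at $t=1,2,4,\dots$ and at $\bar t$, then give
\begin{equation}\label{eq:Rup}
R_t^\ell\le Ct^{2/3}\log H,\qquad 1\le t\le\bar t .
\end{equation}
In part (b), consider an interval on which all sources of levels at most $\ell$ are off. For pairs accessible from $y_\ell$ we may take $\mu'=1/d=H^{80}\mu$. The noise terms in coordinate $y_\ell$ of \eqref{eq:key} are then at most $H^{-38}$. Lemma \ref{lem:tele} with $h=H^{-16}$ shows that
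\begin{equation}\label{eq:frozen}
R^\ell\text{ varies by at most }H^{-15}\text{ on such an interval.}
\end{equation}
Likewise, $B^{ji}$ varies by at most $H^{-38}$ on an interval during which its source is off.

Finally, suppose that all sources of group $j$ are on during $(s,t]$ and that $q_k$ is constant there. Here $s$ is a stopping time, $t$ is known at time $s$, and $t-s\ge1/2$. We claim that, outside an event of probability $H^{-3}$,
\begin{equation}\label{eq:boost}
\alpha\max_i(B_t^{ji}-B_s^{ji})-|M_t^\ell-M_s^\ell|\ge4\sqrt{t-s}.
\end{equation}
By Lemma \ref{lem:noise} with $\iota=4\log H$, the second term is at most $6\sqrt{(t-s)\log H}+o(1)$, except with probability $4H^{-4}$. Condition on $\F_s$ and on the pairs sampled in $(s,t]$. The $m$ increments $B_t^{ji}-B_s^{ji}$ are then independent, and each is a sum of centered i.i.d.\ terms. By Chebyshev's inequality for the numbers of visits, with probability $1-o(1)$ all their variances are at least $(t-s)/8$. By the Berry--Esseen theorem, each increment then exceeds $7\sqrt{(t-s)\log H}$ with probability at least $H^{-200}$. The probability that none does is at most $e^{-H}$. This proves \eqref{eq:boost} for large $H$.

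\subsection{The two bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Take $\bar\ell=0$ and $\bar t=H^2/100$. With probability at least $0.9$, the estimates above hold, \eqref{eq:boost} holds on $(n_1,2^k]$ for every $k\ge0$ with $2^k\le\bar t$, and $|B_t^{0i}|\le C\sqrt{t\log H}$ for all $i$ and $1\le t\le\bar t$.

Let $t=2^k\le\bar t$, and suppose that waiting is not greedy during $[1,t)$. This is vacuous for $k=0$. Since $\Delta\ge\alpha Kg$, Lemma \ref{lem:approx}(a) gives $\Delta(y_0)\ge\alpha-o(1)$ on $[1+o(1),t)$. By Lemma \ref{lem:approx}(d), $X_t^0\le-\alpha(t-1)+M_t^0+o(1)$. From \eqref{eq:exit}, \eqref{eq:relay} and \eqref{eq:boost},
\[
R_t^0\ge\alpha\max_iB_t^{0i}-M_t^0-1-o(1)\ge\sqrt t .
\]
For $t\le s\le\min\{2t,\bar t\}$, it follows that $\Gamma_s\le-H\sqrt s/6$. On the other hand $s\le H\sqrt s/10$, so every exit has score at least $-s-C\sqrt{s\log H}\ge-H\sqrt s/8$. By \eqref{eq:wait}, waiting is not greedy at time $s$.

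By induction, waiting is not greedy anywhere in $[1,\bar t]$. Hence \eqref{eq:exit} and \eqref{eq:relay} give $X_{\bar t}^0\le-\bar t/2$. In the original units,
\[
\|Q_n-Q^*\|\ge\frac{\bar g}2=\frac{\sigma H}{20\sqrt{\mu n}}\ge\frac{H^{5/2}}{100\sqrt{\mu n}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Write $A\approx A'$ if $A/A'$ and $A'/A$ are bounded by a power of $\log H$ that depends only on the level. Let $a_\ell=3-2(2/3)^\ell$, so that $a_0=1$ and $a_\ell=1+2a_{\ell-1}/3$. We take $\bar t=H^{a_{\bar\ell}}(\log H)^C$, with $C$ large enough that all times defined below precede $\bar t$.

Each group will be on during a single period, and the levels are treated in order. Let $s_\ell$ be the end of the last period of level $\ell$. With $A_{-1}=0$, define the $\F_{s_\ell}$-measurable quantities
\begin{equation}\label{eq:A}
A_\ell=\frac{\alpha^2A_{\ell-1}+\alpha^3HR^\ell_{s_\ell}}{1+\alpha+\alpha^2}+R^\ell_{s_\ell},\qquad T_\ell=\frac{3A_\ell}{\beta_\ell}.
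\end{equation}
We prove by induction that
\begin{equation}\label{eq:ind}
A_\ell\approx H^{a_\ell},\qquad s_\ell\le T_\ell,\qquad |X_t^\ell+A_\ell|\le H^{-10}\quad\text{for }T_\ell\le t\le\bar t .
\end{equation}
If either of the first two properties fails, the rule leaves all sources off from then on. It makes at most $(\bar\ell+1)H$ changes in all, so (E) holds with $\tau=1/\mu$. There are at most that many periods, so all the estimates used, including \eqref{eq:boost} for every period, hold together with probability at least $0.9$.

\emph{Level $0$.} Its sources are on during $(n_1,1]$, so $s_0=1$. The case $k=0$ of the previous proof gives $R_1^0\ge1$. With \eqref{eq:Rup} this gives $A_0\approx H$. Moreover $A_0\ge H/4$, so $s_0\le T_0$, and $|B^{0i}|\le C\sqrt{\log H}\le A_0/2$ at all times.

\emph{The periods of level $\ell\ge1$.} Write $A=A_{\ell-1}$, $a=a_{\ell-1}$, $\beta=\beta_\ell$ and $J=J_\ell$. Group $j$ is on during $(t_j,t_j+h]$, where
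\[
t_j=\frac{jA}{50\beta J},\qquad h=\frac{A}{200\beta J}.
\]
Then $t_j-h\ge A/(100\beta)=T_{\ell-1}$ and $s_\ell=t_J+h\le A/(40\beta)$. At all times $|B^{ji}|\le C\sqrt{h\log H}$. Let $J$ be the largest even integer below $H^{a/3}$ divided by a sufficiently high power of $\log H$. Then $J\approx H^{a/3}$, $h\approx H^{2a/3}$, and
\begin{equation}\label{eq:Bsmall}
|B^{ji}|\le C\sqrt{h\log H}\le\frac{A}{1000J^2}.
\end{equation}

Let $|t-t_j|\le h$. By \eqref{eq:exit} and the induction hypothesis, the score of exit $(j',i)$ is, up to $B_t^{j'i}$ and an error of at most $H^{-10}$,
\[
-\beta\Big(2-\frac{j'}J\Big)t-\frac A{100}\Big(\frac{j'}J\Big)^2
=-\frac A{100}\Big(\frac{j'}J-\frac{50\beta t}A\Big)^2+(\text{a term independent of }j').
\]
Since $|50\beta t/A-j/J|\le1/(4J)$, this is largest at $j'=j$, by a margin of at least $A/(200J^2)$. By \eqref{eq:Bsmall}, group $j$ beats all other groups. Its scores exceed $-A/10$, while $\Gamma_t\le-A/4$, so waiting is not greedy either. The greedy action therefore lies in group $j$ throughout $[t_j-h,t_j+h]$.

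By Lemma \ref{lem:approx}(a), $\Delta(y_\ell)\ge\alpha g_{\ell j}-o(1)$ on $[t_j,t_j+h]$. By Lemma \ref{lem:approx}(d),
\[
X^\ell_{t_j+h}-X^\ell_{t_j}\le-\alpha g_{\ell j}h+M^\ell_{t_j+h}-M^\ell_{t_j}+o(1).
\]
The sources of group $j$ were off before $t_j$, so $|B_{t_j}^{ji}|\le H^{-38}$. Hence \eqref{eq:exit} gives
\[
\overline S_{t_j+h}-\overline S_{t_j}\ge-g_{\ell j}h+\max_i\big(B^{ji}_{t_j+h}-B^{ji}_{t_j}\big)-H^{-10}.
\]
By \eqref{eq:relay} and \eqref{eq:boost}, $R^\ell$ increases by at least $3\sqrt h$ during this period. Summing over the $J/2$ periods gives $R^\ell_{s_\ell}\ge J\sqrt h\approx H^{2a/3}$, and \eqref{eq:Rup} gives the matching upper bound. Thus $A_\ell\approx H^a+H^{1+2a/3}\approx H^{a_\ell}$. Also $A_\ell\ge A/4$, so $s_\ell\le T_\ell$ and $|B^{ji}|\le A_\ell/2$.

\emph{After the last period.} Now let $\ell\ge0$ and $t\ge T_\ell$. By \eqref{eq:frozen}, \eqref{eq:A} and the induction hypothesis,
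\[
|\alpha\Gamma_t-R_t^\ell+A_\ell|\le\tfrac12H^{-10}.
\]
In particular $\Gamma_t\ge-2A_\ell$. Every exit has score at most $-\beta_\ell t+A_\ell/2+H^{-10}\le-2.4A_\ell$. By \eqref{eq:wait}, waiting is greedy and $\overline S_t=\Gamma_t+o(1)$. Equation \eqref{eq:relay} now completes the proof of \eqref{eq:ind}.

At the last level, $|X^{\bar\ell}_{\bar t}|\ge A_{\bar\ell}/2\approx\bar t$. In the original units,
\[
\|Q_n-Q^*\|\ge\frac{\bar g}{(\log H)^C}\ge\frac{H^{(3+a_{\bar\ell})/2}}{(\log H)^{C'}\sqrt{\mu n}} .
\]
It remains to choose $\bar\ell$ with $(2/3)^{\bar\ell}<\eta$.
\end{proof}

\section{Convergence}\label{sec:conv}

On a fixed MDP, the extra factor $H^{3/2}$ in \eqref{eq:main} eventually disappears. The optimal policy need not be unique.

\begin{corollary}
Fix an MDP and a sampling rule satisfying (E). Almost surely, $Q_n\to Q^*$ and $n(Q_n-Q^*)=M_n+o(\sqrt n)$. For $0<\delta\le1/2$,
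\[
\limsup_{n\to\infty}\PP\Big(\|Q_n-Q^*\|>4\sigma\sqrt{\frac{\log(2d/\delta)}{\mu n}}\Big)\le\delta .
\]
\end{corollary}

\begin{proof}
Apply Section \ref{sec:proof} with confidence parameter $\delta'$. On $\Omega\cap\{T=\infty\}$ we have $e_n\to0$, so eventually every greedy action has zero gap. By Lemma \ref{lem:approx}(a), $\|\Delta_k\|\le H^2/k$ for large $k$. Lemma \ref{lem:approx}(d) gives $\|X_n-M_n\|=O(\log n+E_n)=o(\sqrt n)$. The parameter $\delta'$ is arbitrary, and changing it alters only finitely many terms of $M$. So both conclusions hold almost surely. The last assertion follows from Lemma \ref{lem:noise} with $\iota=\log(4d/\delta)\le\frac32\log(2d/\delta)$, on letting $\delta'\downarrow0$.
\end{proof}

Thus the leading term of the error is a martingale even when there are ties, and there is no maximization bias at order $n^{-1/2}$. In this respect Zap Q-learning resembles the online one-step estimator of \cite{LvdL}. That removing this bias can cause underestimation is familiar from double Q-learning \cite{vH}.

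\section{Conclusions}\label{sec:conc}

Zap Q-learning satisfies a gap-free concentration bound at the rate $n^{-1/2}$. Its worst-case sample complexity under (E) has horizon exponent $6$, against $4$ for ordinary Q-learning with a fixed behavior policy. An optimal asymptotic covariance therefore does not ensure good performance near ties. It remains open where in $[5,6]$ the exponent lies for time-homogeneous sampling, and whether a polynomial burn-in holds without the clipping step.

\appendix
\section{Some Preliminaries}

We use the inequalities of Azuma \cite{Azuma} and Freedman \cite{Freedman} in the following standard forms. By conditioning, the sums may start at a stopping time at which $V$ is known.

\begin{theorem}\label{thm:mart}
Let $S_t$ be the partial sums of martingale differences $\phi_k$, and let $V,\iota>0$.
\begin{enumerate}[(a)]
\item If $|\phi_k|\le c_k$ with $c_k$ predictable, then
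$\PP\big(\exists t:|S_t|\ge\sqrt{2V\iota},\ \sum_{k\le t}c_k^2\le V\big)\le2e^{-\iota}$.
\item If $|\phi_k|\le D$ for a constant $D$, and $\langle S\rangle$ is the predictable quadratic variation, then
$\PP\big(\exists t:|S_t|\ge\sqrt{2V\iota}+D\iota,\ \langle S\rangle_t\le V\big)\le2e^{-\iota}$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:psi}
(a) $\|\Psi\|\le H^{3/2}$. (b) Suppose $X=F+\alpha P\overline{(X-tg)}$ and $|F|\le A\varsigma+A'$, for constants $t,A,A'\ge0$. Then $|X|\le A\Psi+HA'$.
\end{lemma}

\begin{proof}
(a) We have $\Psi=N\varsigma$, where $N=(I-\alpha K)^{-1}$ and $K$ is the transition matrix on pairs of some stationary policy. Put $V(x,a)=V^*(x)$, so that $(I-\alpha K)V=r+g\ge0$. Taking squares componentwise,
\[
\varsigma^2=\alpha^2KV^2-(V-r-g)^2\le\alpha KV^2-V^2+2H(r+g)=(I-\alpha K)(2HV-V^2).
\]
Hence $N\varsigma^2\le H^2$. By the Cauchy--Schwarz inequality, $(N\varsigma)^2\le HN\varsigma^2\le H^3$.

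(b) Since $\min_ag(x,a)=0$, we have $|X|\le|F|+\alpha P\overline{|X|}$. Iterating this inequality gives the claim.
\end{proof}

\section{Technical Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:approx}}]
Fix a scale $n\ge n_0$, and write $w=w_n$ and $b=b_n$. The notations $U\lesssim V$ and $U=\tilde O(V)$ mean $\|U\|\le\Lambda_n^CV$, where $C$ depends only on $\rho$. If $C_1$ is large, each factor $\Lambda_n^C$ that occurs is at most $n^c$. Note that
\[
n^{-1/6}+w^{-1/2}+\sqrt{w/n}+\sqrt n/w\lesssim n^{-\theta},\qquad 1\le b\sqrt n .
\]
Every martingale sum below is bounded by Theorem \ref{thm:mart}(a), with $\iota=8\log(n/\delta)$. We do this for all coordinates, all pairs of endpoints and all scales $n$. The threshold $V$ involves the $\F_{n_0}$-measurable number $b$ only for sums that start at or after $n_0$. There are at most $n^4$ applications at scale $n$, so the event $\Omega$ on which none fails has probability at least $1-\delta/2$.

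\emph{Step 1: visits.} Fix $z$ and put $I_k=\one\{Z_k=z\}$. Let $\psi_k(z')$ be $-q_k(z)$ times the mean hitting time of $z$ from $z'$ under $\Pi_k$. Then $\|\psi_k\|\le\tau$ and $\psi_k-\Pi_k\psi_k=\one_z-q_k(z)$. So
\[
I_k-q_k(z)=[\psi_k(Z_{k+1})-\Pi_k\psi_k(Z_k)]+[\psi_k(Z_k)-\psi_k(Z_{k+1})].
\]
The first bracket is a martingale difference, and the second telescopes between changes of $\Pi$. For every interval $\mathcal I\subset[n/8,n]$ we get
\begin{equation}\label{eq:visits}
\sum_{k\in\mathcal I}(I_k-q_k(z))\lesssim\sqrt{|\mathcal I|}.
\end{equation}

In the rest of Steps 1--6, times lie in $[n/4,n]$. Put $\chi_j=\gamma_j\prod_{i=j+1}^k(1-\gamma_i)$ for $k-w<j\le k$. These weights satisfy $\chi_j\lesssim1/w$ and $\chi_{j+1}-\chi_j\lesssim1/w^2$, and their sum lies in $[1-n^{-2},1]$. Since $D_k(z)=\sum_j\chi_jI_j+\tilde O(n^{-2})$, summation by parts and \eqref{eq:visits} give
\[
D_k(z)=\sum_j\chi_jq_j(z)+\tilde O(w^{-1/2}).
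\]
Hence $D_k\ge\mu/2$. Also $D_k-q_k\lesssim w^{-1/2}$, except at the $\tilde O(w)$ times that follow a change of $\Pi$ within $w$ steps. The vector $\lambda_k=\one_{Z_k}/D_k(Z_k)$ is predictable, and
\[
\lambda_k\lesssim1,\qquad \kappa_k\lesssim1/w,\qquad N_k-N_{k-1}\lesssim1/w .
\]

Now let $\phi_k$ be any real sequence with $\phi_k\lesssim A$, and with $\phi_k-\phi_{k-1}\lesssim A/\sqrt n$ for all but $\tilde O(1)$ indices. Cut an interval at the exceptional indices and into blocks of length at most $\lceil n^{1/3}\rceil$. Freezing $\phi$ on each block and using \eqref{eq:visits}, we get
\begin{equation}\label{eq:avg}
\sum_{k\in\mathcal I}\phi_k(I_k-q_k(z))\lesssim An^{5/6}.
\end{equation}
Apply this to $\phi_k/q_k(z)$, and then replace $1/q_k$ by $1/D_k$. This gives
\begin{equation}\label{eq:avg2}
\sum_{k\in\mathcal I}\phi_k(\lambda_k(z)-1)\lesssim A(n^{5/6}+nw^{-1/2}+w)\lesssim An^{1-\theta}.
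\end{equation}

\emph{Step 2: part (a).} Row $z$ of $K_k$ gives weight $\chi_jI_j/D_k(z)$ to $Z_j'$ for $k-w<j\le k$. The older terms have total weight $\tilde O(n^{-2})$. Therefore
\[
D_k(z)(P_k-P)(z,\cdot)=\sum_j\chi_jI_j\big(\one_{Y_j}^T-P(z,\cdot)\big)+\tilde O(n^{-2}).
\]
The sum is a martingale sum, so
\begin{equation}\label{eq:P}
P_k-P\lesssim w^{-1/2}.
\end{equation}
Moreover $(I-\alpha K_k)\Psi\ge\Psi-\alpha P_k\overline\Psi\ge\varsigma-\sigma\|P_k-P\|$. Multiplying by $N_k$ gives $N_k\varsigma\le2\sigma$. Taking $n=k$ proves (a).

\emph{Step 3: part (b).} From here on, times also lie in $[n_0,T]$. Let $\zeta_k=\alpha(v_{k-1}(Y_k)-Pv_{k-1}(Z_k))$, a martingale difference. Recursion \eqref{eq:Q} reads
\begin{equation}\label{eq:rec}
k(e_k-e_{k-1})=N_k\lambda_k\big(f_{k-1}(Z_k)+\zeta_k+\xi_k\big).
\end{equation}
By \eqref{eq:b} and the definition of $T$, each of $e_{k-1}$, $f_{k-1}$ and $\zeta_k$ is $\tilde O(b)$. Also $\xi_k\lesssim1$. Hence $e_k-e_{k-1}$ and $f_k-f_{k-1}$ are $\tilde O(b/\sqrt n)$, and $e_k\lesssim b$ holds also at $k=T$.

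Divide \eqref{eq:rec} by $k$ and sum over at most $w$ steps. The terms with $f$ and $\zeta$ contribute $\tilde O(bw/n)$. The terms $(N_k-N_{k-1})\lambda_k\xi_k/k$ contribute $\tilde O(1/n)$. The martingale differences $N_{k-1}\lambda_k\xi_k/k$ contribute $\tilde O(\sqrt w/n)$. Thus
\begin{equation}\label{eq:osc}
\|v_t-v_s\|\le\|e_t-e_s\|\lesssim b\sqrt{w/n}\qquad\text{if }0\le t-s\le w .
\end{equation}
Taking $n=2n_0$ proves (b).

\emph{Step 4: the stored policy is nearly greedy.} In Steps 4--6, $s$, $t$ and $k$ are moreover at least $\max\{n_1,\lfloor n/2\rfloor\}$. Then $k-w_k\ge\max\{n_0,n/4\}$. For $k-w_k<j\le k$ we have $u_{j-1}(Z_j')=v_{j-1}(Y_j)$, because $Z_j'$ is greedy. So
\[
0\le v_k(Y_j)-u_k(Z_j')\le2\|e_k-e_{j-1}\|\lesssim b\sqrt{w/n}.
\]
The older terms in $K_k$ have weight $\tilde O(n^{-2})$, and $u_k\lesssim1+b$. Together with \eqref{eq:P}, this gives
\begin{equation}\label{eq:greedy}
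K_ku_k-Pv_k\lesssim bn^{-\theta}.
\end{equation}
Hence $f_k=-(I-\alpha K_k)e_k-\alpha K_kg+\tilde O(bn^{-\theta})$, and so
\begin{equation}\label{eq:drift}
e_k+N_kf_k=-\Delta_k+\tilde O(bn^{-\theta}).
\end{equation}

\emph{Step 5: increments of $X$.} We have $X_k-X_{k-1}=e_{k-1}+k(e_k-e_{k-1})$. Insert \eqref{eq:rec}, sum over $s<k\le t$, and make the following changes in order.
\begin{enumerate}[(i)]
\item Replace $N_k$ by $N_{k-1}$. The cost is $\tilde O((1+b)n/w)$.
\item Replace $N_{k-1}\lambda_kf_{k-1}(Z_k)$ by $N_{k-1}f_{k-1}$. By \eqref{eq:avg2} with $\phi_k=N_{k-1}(z',z)f_{k-1}(z)$, the cost is $\tilde O(bn^{1-\theta})$.
\item Drop the martingale $\sum N_{k-1}\lambda_k\zeta_k$, which is $\tilde O(b\sqrt n)$.
\item Replace $1/D_k$ by $1/q_k$ in the term with $\xi_k$. The difference is a martingale whose squared increment bounds sum to $\tilde O(n/w+w)$. The cost is $\tilde O(\sqrt w)$.
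\end{enumerate}
Each cost is $\tilde O(bn^{1-\theta})$. By \eqref{eq:drift},
\begin{equation}\label{eq:Xloc}
X_t-X_s+\sum_{k=s}^{t-1}\Delta_k-(M_t-M_s)\lesssim bn^{1-\theta}.
\end{equation}

\emph{Step 6: increments of $R$.} Put $\pi_k=P(v_k-v_{k-1})-K_k(u_k-u_{k-1})$. Multiplying \eqref{eq:rec} by $I-\alpha K_k$ and using the definition of $R$, we find
\[
R_k-R_{k-1}=[f_{k-1}-\lambda_kf_{k-1}(Z_k)]-\lambda_k\zeta_k+[W_k-W_{k-1}-\lambda_k\xi_k]+\alpha k\pi_k .
\]
As in (ii)--(iv), the first three terms sum to $\tilde O(bn^{1-\theta})$. For the last one, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{k=s+1}^t\pi_k=(Pv_t-K_tu_t)-(Pv_s-K_su_s)+\sum_{k=s+1}^t(K_k-K_{k-1})u_{k-1}.
\end{equation}
The boundary terms are bounded by \eqref{eq:greedy}. Since $Z_k'$ is greedy,
\begin{equation}\label{eq:sign}
(K_k-K_{k-1})u_{k-1}=(P_k-P_{k-1})v_{k-1}+\kappa_k\one_{Z_k}\,(P_{k-1}v_{k-1}-K_{k-1}u_{k-1})(Z_k).
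\end{equation}
The last term is nonnegative, because $v=\overline u$. If all successors of $z$ have one action, then coordinate $z$ of this term comes only from the remnant of $K_0$. That remnant has weight $\tilde O(n^{-2})$, so this coordinate sums to $\tilde O(b/\sqrt n)$.

To sum the first term on the right of \eqref{eq:sign}, cut $(s,t]$ into $\tilde O(n/w)$ blocks $(i,j]$ of length at most $w$. On one block,
\begin{align*}
\sum_{k=i+1}^j(P_k-P_{k-1})v_{k-1}={}&[(P_j-P)v_j-(P_i-P)v_i]-(P_j-P)(v_j-v_i)\\
&+\sum_{k=i+1}^j(P_k-P_{k-1})(v_{k-1}-v_i).
\end{align*}
The bracket telescopes over the blocks to $\tilde O(bw^{-1/2})$. The next term is $\tilde O(b/\sqrt n)$, by \eqref{eq:P} and \eqref{eq:osc}. In the last sum write
\[
P_k-P_{k-1}=\kappa_k\one_{Z_k}\big(\one_{Y_k}^T-P(Z_k,\cdot)\big)+\kappa_k\one_{Z_k}(P-P_{k-1})(Z_k,\cdot).
\]
The first part gives at most $w$ martingale differences, each $\tilde O(b/\sqrt{nw})$. The second gives at most $w$ terms, each $\tilde O(b/(w\sqrt n))$. Both sums are $\tilde O(b/\sqrt n)$. The total over all blocks is therefore $\tilde O(bw^{-1/2}+b\sqrt n/w)=\tilde O(bn^{-\theta})$.

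We have shown that \eqref{eq:parts} is at least $-\tilde O(bn^{-\theta})$, for all $s\le t$ in our range. Since
\[
\sum_{k=s+1}^tk\pi_k=s\sum_{k=s+1}^t\pi_k+\sum_{j=s}^{t-1}\sum_{k=j+1}^t\pi_k,
\]
we conclude that $R_t-R_s\ge-\tilde O(bn^{1-\theta})$. The bound is two-sided in the coordinates described in (e).

\emph{Step 7: arbitrary intervals.} Let $n_1\le s\le t\le T$, and now take $n=t$ in the notation $\lesssim$. For $n_0\le k\le t$ we have $k^{3/4}b_k\lesssim t^{3/4}b_t$, and hence $k^{1-\theta}b_k\lesssim t^{1-\theta}b_t$. Split $[s,t]$ into $O(\log t)$ dyadic pieces and add the bounds from Steps 5 and 6. The total error is $\tilde O(t^{1-\theta}b_t)$, which is at most $E_t$. This proves (d) and (e). The first claim of (c) is \eqref{eq:greedy}. For the second, $K_tu_s\le P_tv_s$, so
\[
s(K_tu_s-Pv_s)\le s\|P_t-P\|\,\|e_s\|\lesssim t^{-\theta}sb_s\lesssim t^{1-\theta}b_t .\qedhere
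\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:noise}}]
The predictable quadratic variation of $M(z)$ over $(s_0,s_1]$ is
\[
\sum_{z'}\sum_k\one\{Z_k=z'\}\frac{N_{k-1}(z,z')^2\varsigma(z')^2}{q_k(z')^2}.
\]
On $\Omega$, apply \eqref{eq:avg} on dyadic pieces to replace each indicator by $q_k(z')$. The total cost is $\tilde O(n^{5/6})$. Now $N_{k-1}(z,z')=0$ unless $z'$ is accessible from $z$, and
\[
\sum_{z'}N_{k-1}(z,z')^2\varsigma(z')^2\le\big(N_{k-1}\varsigma\big)(z)^2\le4\sigma^2 .
\]
So the variation is at most $4\sigma^2h/\mu'+\tilde O(n^{5/6})$. In the same way, that of $W(z)$ is at most $\varsigma(z)^2h/\mu'+\tilde O(n^{5/6})$. All increments are bounded by $H^2/\mu$. Theorem \ref{thm:mart}(b) gives both bounds with additive errors $\tilde O(n^{5/12})$. These are at most $n^{1/2-c}/H$, since $c\le1/24$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:tele}}]
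The hypothesis implies $R_t-R_s\le h\Delta_{\max}+\nu$ for $0\le t-s\le h$. This settles the case $s_1-s_0\le h$. Otherwise, sum the hypothesis with $s=t-h$ over $s_0+h\le t\le s_1$. For each $1\le i\le h$, the sum of $\Delta_{t-i}-\Delta_t$ over these $t$ telescopes to at most $i\Delta_{\max}$. Dividing by $h$,
\[
\frac1h\sum_{t=s_1-h+1}^{s_1}R_t-\frac1h\sum_{t=s_0}^{s_0+h-1}R_t\le h\Delta_{\max}+\frac{s_1-s_0}h\,\nu .
\]
Finally, $R_{s_1}$ exceeds the first average by at most $h\Delta_{\max}+\nu$, and the second average exceeds $R_{s_0}$ by at most the same amount.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKLM} A. Agarwal, S. M. Kakade, J. D. Lee, G. Mahajan, On the theory of policy gradient methods: optimality, approximation, and distribution shift, J. Mach. Learn. Res. 22 (2021).
\bibitem{Azar} M. G. Azar, R. Munos, H. J. Kappen, Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model, Mach. Learn. 91 (2013) 325--349.
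\bibitem{Azuma} K. Azuma, Weighted sums of certain dependent random variables, T\^ohoku Math. J. 19 (1967) 357--367.
\bibitem{CBDo} S. Chandak, V. S. Borkar, P. Dodhia, Concentration of contractive stochastic approximation and reinforcement learning, Stoch. Syst. 12 (2022).
\bibitem{CBD} S. Chandak, V. S. Borkar, H. Dolhare, A concentration bound for LSPE($\lambda$), arXiv:2111.02644.
\bibitem{Stop} S. Chen, A. M. Devraj, A. Bu\v si\'c, S. P. Meyn, Zap Q-learning for optimal stopping time problems, arXiv:1904.11538.
\bibitem{NL} S. Chen, A. M. Devraj, F. Lu, A. Bu\v si\'c, S. P. Meyn, Zap Q-learning with nonlinear function approximation, arXiv:1910.05405.
\bibitem{Survey} Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan, Statistical foundations of reinforcement learning: a non-asymptotic perspective, arXiv:2610.41903.
\bibitem{DM} A. M. Devraj, S. P. Meyn, Fastest convergence for Q-learning, arXiv:1707.03770.
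\bibitem{Freedman} D. A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100--118.
\bibitem{vH} H. van Hasselt, Double Q-learning, Advances in Neural Information Processing Systems 23 (2010).
\bibitem{Li} G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi, Is Q-learning minimax optimal? A tight sample complexity analysis, Oper. Res. 72 (2024), arXiv:2102.06548.
\bibitem{LvdL} A. R. Luedtke, M. J. van der Laan, Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy, Ann. Statist. 44 (2016) 713--742.
\bibitem{Meyn} S. Meyn, Stability of Q-learning through design and optimism, arXiv:2307.02632.
\bibitem{QW} G. Qu, A. Wierman, Finite-time analysis of asynchronous stochastic approximation and Q-learning, Conference on Learning Theory (2020).
\bibitem{Singh} R. Singh, S. Chandak, E. Moulines, V. S. Borkar, N. Bambos, Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains, arXiv:2602.16274.
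\bibitem{Tsi} J. N. Tsitsiklis, On the convergence of optimistic policy iteration, J. Mach. Learn. Res. 3 (2002) 59--72.
\bibitem{Wain} M. J. Wainwright, Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning, arXiv:1905.06265.
\end{thebibliography}
\end{document}
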